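\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\ep}{\mathbb{P}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}
\title{An Efficient Weight-Free Omnibus Procedure for the Proportional Likelihood Ratio Model with Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a single penalized likelihood estimator is semi-parametrically efficient in the proportional likelihood ratio model under a general class of incomplete-data mechanisms. The class includes censoring, truncation, missing covariates, measurement error and outcome-dependent nonresponse. No weights are estimated, and complete cases need not occur. The same fit estimates every conditional probability, moment and hazard at its locally optimal rate, efficiently whenever a regular estimator exists, and gives valid confidence sets in either case. The associated posterior is asymptotically Gaussian in total variation. We also find exact conditions under which the regression parameter can be regularly estimated from interval-censored data, and the mean survival time from a study with limited follow-up.
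\end{abstract}

\section{Introduction}\label{sec:intro}

In the proportional likelihood ratio model of Luo and Tsai (2012), the law of a response $Y$ given covariates $X\in\R^q$ is an exponential tilt of an unspecified baseline distribution $G$ with density $g$,
\begin{equation}\label{eq:plr}
p_{Y\mid X}(y\mid x)=\frac{\exp(\beta^Txy)g(y)}{\int\exp(\beta^Txy)\,dG(y)}\,.
\end{equation}
The model contains the generalized linear models with canonical link, and belongs to the odds ratio family of Chen (2007).

Incomplete data were first treated one mechanism at a time. Chan (2013) eliminated $G$ under double truncation and a multiplicative missingness model, and Zhu (2014) studied right censoring. Goldberg and Gorfine (2019) expressed the complete-data efficient score as a series in the operator $\mathcal Ba=E[E\{a(Y)\mid X\}\mid Y]$. They then sought one omnibus procedure that handles all mechanisms and estimates $G$ together with $\beta$, so that it can be used for prediction. Their proposal weights the complete cases by inverse probabilities (Robins et al., 1994), and their limit theorem covers complete data with a finitely supported response. Weighting requires a model for the mechanism and is generally inefficient. It also has nothing to work with where there are no complete cases, as happens after the end of follow-up, under interval censoring, and under measurement error.

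The general theory of efficient likelihood estimation does not fill this gap. It requires a least favorable direction that is a regular function, or that can be approximated at a stated rate (Murphy and van der Vaart, 1997; Shen, 1997; Cheng and Kosorok, 2009). This has to be verified separately for each mechanism, as in Huang (1996), and usually needs the mechanism to be smooth. Bernstein--von Mises theorems for nonlinear inverse problems similarly require a solution of the information equation (Monard et al., 2021). For general patterns of missingness at random, Zou et al.\ (2026) give convergence rates for likelihood estimators of the full-data density.

This paper gives an omnibus procedure that needs no such solution. Theorem~\ref{thm:main} shows that maximum likelihood, with a Sobolev penalty that does not grow with the sample size, is efficient for $\beta$ and locally rate optimal for every prediction. Its confidence sets remain valid when the prediction cannot be estimated at the rate $n^{1/2}$, and the analyst need not know whether it can. Apart from ignorability, identifiability and nonsingular information, the only condition on the mechanism is an observed-data version of the contraction property of $\mathcal B$. Theorem~\ref{thm:window} verifies it for all the mechanisms named above. Theorems~\ref{thm:interval} and~\ref{thm:mean} give necessary and sufficient conditions for regular estimation in two problems that are out of the reach of weighting.

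Several ideas come from earlier work. Hirshberg et al.\ (2019) showed that kernel ridge regression with a penalty of this size estimates a mean with missing outcomes efficiently, without smoothness of the inverse probability weights, and Mou et al.\ (2023) studied such estimators without overlap. For linear Gaussian problems, Donoho (1994) described optimal rates by a modulus of continuity, and Knapik et al.\ (2011) showed that undersmoothing gives conservative intervals. Our main task is to reduce the nonlinear and possibly ill-posed likelihood to a linear Gaussian one. The key is a fourth-moment bound on ridge leverages (Lemma~\ref{lem:op}) that holds whatever the degree of ill-posedness. It replaces the condition $(\text{dimension})^2/n\to0$ of Portnoy (1988) and Katsevich (2023). As in the latter paper, Gaussian concentration controls the remainder in the posterior.

We assume that the variables are bounded, that one of $X$ and $Y$ is always observed, and that the baseline density is smooth and positive. The results are asymptotic at each fixed true law. We do not claim uniform coverage, or that the smoothness requirement is the weakest possible.

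\section{Semi-parametric Analysis}\label{sec:theory}

Split the full data into a part $Z$ that is always observed and a part $U$ that need not be. The range $\CU$ of $U$ is a finite disjoint union of points and compact convex sets of dimension at most $d$, where $d\ge1$. Let $\nu$ be Lebesgue measure on each convex piece and counting measure on the points. The law of $Z$ is unrestricted, and given $Z=z$ the $\nu$-density of $U$ is
\begin{equation}\label{eq:model}
\frac{e^{\beta^TT(z,u)}g(u)\omega(z,u)}{D_\theta(z)}\,,\qquad
D_\theta(z)=\int e^{\beta^TT(z,u)}g(u)\omega(z,u)\,d\nu(u)\,,\qquad\theta=(\beta,g)\,.
\end{equation}
Here $T$ is a known function and $\omega\ge0$ is a known selection weight with $\int\omega(z,u)\,d\nu(u)=1$. Without selection, $\omega$ is constant. Model~\eqref{eq:plr} is the case $T=XY$, $Z=X$, $U=Y$. Under truncation, $Z$ also contains the truncation limits and $\omega$ is proportional to an indicator. If the covariates are incomplete we take $Z=Y$ and $U=X$. By Bayes' rule, \eqref{eq:plr} again has the form~\eqref{eq:model}, with the same $\beta$ and a new baseline $g$.

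The observation $O$ includes $Z$. Its conditional law given $(Z,U)$ is the \emph{mechanism}. We suppose that the mechanism is ignorable in the following sense: when $\beta=0$ and $g\equiv1$, the law of $U$ given $O$ is a known kernel $K(O,du)$. Under coarsening at random (Gill et al., 1997), $K$ is $\omega\,d\nu$ conditioned on the reported set, whatever the coarsening probabilities are. Under measurement error, $K$ is determined by the error density. Section~\ref{sec:examples} brings some nonignorable mechanisms into this form by enlarging $U$. The likelihood of $O$, relative to the case $\beta=0$, $g\equiv1$, is
\[
\ell_\theta(O)=\frac{N_\theta(O)}{D_\theta(Z)}\,,\qquad N_\theta(O)=\int e^{\beta^TT(Z,u)}g(u)\,K(O,du)\,.
\]

Let $\theta_0=(\beta_0,g_0)$ be the true value and write $N_0,D_0,\ell_0$ for the corresponding functions. The scale of $g$ does not affect $\ell_\theta$, and we scale $g_0$ so that $ED_0(Z)=1$. Expectations refer to the true law $P$, and $\|\cdot\|_P$ is the $L_2(P)$ norm. The letter $C$ denotes constants that do not depend on $n$.

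For $v=(b,h)$, with $b\in\R^q$ and $h$ continuous on $\CU$, put $|v|_\infty=|b|+\sup|h|$ and
\[
\xi_v=b^TT+h(U)/g_0(U)\,,\qquad p_1v=E(\xi_v\mid O)\,,\qquad p_2v=E(\xi_v\mid Z)\,,\qquad Av=p_1v-p_2v\,.
\]
For $\theta=\theta_0+v$ we have the exact identities
\begin{equation}\label{eq:exact}
N_\theta/N_0=1+p_1v+b^T\gamma_1(v)\,,\qquad D_\theta/D_0=1+p_2v+b^T\gamma_2(v)\,,
\end{equation}
where $\gamma_1(v)$ and $\gamma_2(v)$ are the conditional expectations, given $O$ and given $Z$ respectively, of
$T\{(1+h/g_0)\int_0^1\exp(xb^TT)\,dx-1\}$.
Thus $A$ is the score operator. The efficient score $S_\eff$ is the residual of $E(T\mid O)-E(T\mid Z)$ after projection on the closure of $\{A(0,h)\}$. Its covariance matrix $I_\eff$ satisfies $b^TI_\eff b=\inf_h\|A(b,h)\|_P^2$.

A functional $\psi(\theta)$ with derivative $\dot\psi$ at $\theta_0$ is called \emph{differentiable} if $|\dot\psi v|\le C\|Av\|_P$ for all $v$. Equivalently, $\dot\psi v=E(\varphi\,Av)$ for some $\varphi$ in the closed range of $A$. This property is necessary for a regular estimator to exist (van der Vaart, 1991; van der Vaart, 1998, Section~25.5). A score $S(O)$ for the mechanism and the law of $Z$ satisfies $E(S\mid Z,U)=E(S\mid Z)$, so it is orthogonal to every $Av$. Hence $\varphi$ is the efficient influence function whether or not these are known. An asymptotically linear estimator with influence function $\varphi$ is regular and efficient (van der Vaart, 1998, Lemma~25.23).

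Let $H^s$ be the Sobolev space of order $s$ on $\CU$, defined piece by piece. We assume the following.
\begin{enumerate}
\item[(A1)] $T$ is bounded, and $g_0$ is strictly positive and belongs to $H^s$, where $s>d$.
\item[(A2)] If $g$ is continuous and positive and $\ell_\theta=\ell_0$ almost surely, then $\beta=\beta_0$ and $g\propto g_0$.
\item[(A3)] $I_\eff$ is nonsingular.
\item[(A4)] For some $\rho<1$ and all continuous $a$, $\ \var[E\{a(U)\mid Z\}]\le\rho\var[E\{a(U)\mid O\}]$.
\end{enumerate}
Assumption (A2) is identifiability, and (A3) is necessary for regular estimation of $\beta$. With complete data, (A4) says that $\mathcal B$ is a contraction on mean-zero functions. In general it compares two conditional expectations and places no lower bound on either. In particular, the range of $A$ need not be closed, and the projection that defines $S_\eff$ need not be attained by any function $h$.

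The next result reduces (A2)--(A4) to conditions that are easy to check. Suppose that $T=XY$, that $X$ and $Y$ are bounded, that one of them, denoted by $V$, is a function of $U$, and that the other is a function of $Z$ with nonsingular covariance. A bounded function $\chi\ge0$ on $\CU$ is a \emph{window} if $\int\chi\,d\nu>0$, $V$ has nonsingular covariance under the law proportional to $\chi\,d\nu$, and there is a statistic $r(O)$ with $E(|r|^2\mid Z)\le C$ and
\begin{equation}\label{eq:window}
\omega(z,u)\,E\{r(O)\mid Z=z,U=u\}=\chi(u)e^{-\beta_0^TT(z,u)}\,(1,V(u))
\end{equation}
for almost all $z$ and $\nu$-almost all $u$. The support of $\chi$ may be arbitrarily small. Both $\chi$ and $r$ may depend on the true law, since they are used only in proofs.

\begin{thm}\label{thm:window}
Suppose that (A1) holds and that a window exists. Then (A3) and (A4) hold. Assumption (A2) also holds, provided that
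\begin{equation}\label{eq:complete}
h\text{ continuous and }p_1(0,h)=0\text{ almost surely}\quad\Longrightarrow\quad h=0\,.
\end{equation}
If $U=Y$, $Z=X$, $\omega$ is constant and $\beta_0^TX$ has infinite support, then \eqref{eq:complete} holds for every mechanism.
\end{thm}
The proof is in the Appendix.

\section{Estimation}\label{sec:est}

Let $O_1,\dots,O_n$ be independent copies of $O$, with empirical measure $\ep$. Let $\V=\R^q\times H^s$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Fix $s_1\in(d/2,s-d/2)$ and let $\V_1=\R^q\times H^{s_1}$, with norm $\|\cdot\|_{s_1}$. The parameter set is
\[
\Theta=\{\theta\in\V_1:\ \|\theta\|_{s_1}\le B,\ g\ge1/B\}\,,
\]
where $B$ is large enough for $\theta_0$ to be an interior point. Fix any $\lambda>0$ and define
\begin{equation}\label{eq:criterion}
L_n(\theta)=\sum_{i=1}^n\log\ell_\theta(O_i)-\frac n2(\ep D_\theta-1)^2\,,\qquad
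F_n(\theta)=L_n(\theta)-\frac\lambda2\|\theta\|^2\,,
\end{equation}
with $F_n=-\infty$ outside $\V$. The estimator $\widehat\theta=(\widehat\beta,\widehat g)$ is any maximizer of $F_n$ over $\Theta$. One exists because $L_n$ is weakly continuous on $\Theta$ and balls in $\V$ are weakly compact.

As in Silverman (1982), the scale of $g$ is fixed by a term in the criterion. We use $\ep D_\theta$ for this purpose because, under (A4), the data determine it well. The usual normalization $\int g\,d\nu=1$ can involve a region about which the data say very little.

A \emph{prediction functional} is a ratio
\[
\psi(\theta)=\int e^{\beta^TT_*(u)}g(u)\,d\mu_1(u)\Big/\int e^{\beta^TT_*(u)}g(u)\,d\mu_2(u)\,,
\]
where $T_*$ is bounded, $\mu_2$ is a nonzero finite measure, and $\mu_1$ is a finite signed measure that is not a multiple of $\mu_2$. With $U=Y$ and $T_*(y)=xy$, this covers the distribution function, moments, density, hazard and mean residual life of $Y$ given $X=x$. Taking $x=0$ gives $G(y)$. With $z_\alpha$ the upper $\alpha/2$ quantile of the standard normal law, our confidence set is
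\[
\mathcal C_n=\big\{\psi(\theta):\ \theta\in\Theta,\ 2\{F_n(\widehat\theta)-F_n(\theta)\}\le z_\alpha^2\big\}\,.
\]

The criterion also defines a posterior. Let $(e_k)$ be an orthonormal basis of $\V$ and let $(\eta_k)$ be independent standard normal variables. For a bounded positive operator $M$ on $\V$, write $N(\theta,M)$ for the law of $\theta+\sum_k\eta_kM^{1/2}e_k$. The series converges in $\V_1$. Put $\Pi_0=N(0,\lambda^{-1}\mathrm{Id})$ and
\[
\Pi_n(d\theta)\propto1_\Theta(\theta)\exp\{L_n(\theta)\}\,\Pi_0(d\theta)\,.
\]
The scale term in $L_n$ depends only on $Z_1,\dots,Z_n$, so it can be regarded as part of the prior.

\section{Asymptotic Results}\label{sec:asym}

Put $p_0v=E\{D_0(Z)p_2v\}$ and $\bar Av=Av+p_0v\in L_2(P)$. Define an operator $J$ and a norm on $\V$ by
\[
J=n\bar A^*\bar A+\lambda\,\mathrm{Id}\,,\qquad \|v\|_n^2=\langle Jv,v\rangle=n\|Av\|_P^2+n(p_0v)^2+\lambda\|v\|^2\,.
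\]
The difficulty of estimating a prediction functional $\psi$ is measured by the modulus
\[
\sigma_n=\sup\{\dot\psi v:\ \|v\|_n\le1\}\,.
\]

\begin{thm}\label{thm:main}
Assume (A1)--(A4), and let $\psi$ be any prediction functional.
\begin{enumerate}
\item[(i)] The estimator $\widehat\beta$ is efficient:
\[
n^{1/2}(\widehat\beta-\beta_0)=n^{-1/2}\sum_{i=1}^nI_\eff^{-1}S_\eff(O_i)+o_p(1)\,.
\]
Moreover, $2\{F_n(\widehat\theta)-\max_{\theta\in\Theta:\,\beta=\beta_0}F_n(\theta)\}$ converges in law to $\chi^2_q$.
\item[(ii)] We have $\sigma_n\to0$. The sequence $\{\psi(\widehat\theta)-\psi(\theta_0)\}/\sigma_n$ is tight, and each of its limit laws is centered normal with variance at most one. The set $\mathcal C_n$ has diameter $\{2z_\alpha+o_p(1)\}\sigma_n$, and $\liminf_n\pr\{\psi(\theta_0)\in\mathcal C_n\}\ge1-\alpha$.
\item[(iii)] The rate $\sigma_n$ is locally optimal. The error of $\psi(\widehat\theta)$ is $O_p(\sigma_n)$ under every sequence of parameters $\theta_0+v_n$ with $\|v_n\|_n=O(1)$, and no estimator has error $o_p(\sigma_n)$ under all such sequences.
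\item[(iv)] If $\psi$ is differentiable, with efficient influence function $\varphi$, then $\psi(\widehat\theta)-\psi(\theta_0)=\ep\varphi+o_p(n^{-1/2})$, $n\sigma_n^2\to E\varphi^2$, and the coverage of $\mathcal C_n$ tends to $1-\alpha$.
\item[(v)] The total variation distance between $\Pi_n$ and $N(\widehat\theta,J^{-1})$ tends to zero in probability.
\end{enumerate}
\end{thm}

Without covariates or truncation variables, (A3) and (A4) are void. The theorem then says that, under any coarsening at random that identifies a density satisfying (A1), one estimator is efficient for all probabilities and moments that are regularly estimable.

The proof rests on three lemmas, which are proved in the Appendix under (A1)--(A4). We use the following facts (Edmunds and Triebel, 1996, Chapter~3). For $a>d/2$, $H^a$ embeds in $C(\CU)$, and its unit ball has supremum-norm entropy $O(\eps^{-d/a})$. For $a'<a$, the embedding of $H^a$ in $H^{a'}$ has singular values $O(k^{-(a-a')/d})$. In particular, the embedding $\iota:\V\to\V_1$ is Hilbert--Schmidt. Fix $s_2\in(d/2,s_1)$.

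Let $p_3v=Av-\{D_0(Z)-1\}p_0v$, which has mean zero. For $j=1,2,3$, the map $v\mapsto p_jv$ is a random linear functional with $|p_jv|\le C|v|_\infty$. We identify it with a random element $p_j$ of $\V$ and put $\pi_j=J^{-1/2}p_j$. A second subscript $i$ refers to $O_i$.

\begin{lemma}\label{lem:op}
(a) $\bar A$ is injective, and $|b|+\sum_{j=1}^3\|p_jv\|_P\le C\|\bar Av\|_P\le Cn^{-1/2}\|v\|_n$.

(b) $\|J^{-1/2}\theta_0\|\to0$ and $a_n=\|\iota J^{-1/2}\|_\HS\to0$. In particular $\|v\|_{s_1}\le a_n\|v\|_n$.

(c) For $j=1,2,3$ and $x\in\V$, we have $\|\pi_j\|\le Ca_n$, $\ nE\langle\pi_j,x\rangle^2\le C\|x\|^2$, and $nE\|\pi_j\|^4\to0$.
\end{lemma}

The quadratic approximation to $L_n(\theta_0+v)-L_n(\theta_0)$ is $Q_n(v)=\sum_ip_{3i}v-n\|\bar Av\|_P^2/2$. Completing the square gives
\begin{equation}\label{eq:square}
Q_n(v)-\frac\lambda2\|\theta_0+v\|^2=\text{constant}-\frac12\|v-\widetilde v\|_n^2\,,\qquad
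\widetilde v=J^{-1}\Big(\sum_{i=1}^np_{3i}-\lambda\theta_0\Big)\,.
\end{equation}
Put $\widetilde\theta=(\widetilde\beta,\widetilde g)=\theta_0+\widetilde v$. Typically $\|\widetilde v\|_n$ diverges, so we shall expand the criterion about $\widetilde\theta$ and not about $\theta_0$. Let $M_j=\sum_i\{\pi_{ji}\otimes\pi_{ji}-E(\pi_j\otimes\pi_j)\}$.

\begin{lemma}\label{lem:mom}
For every nonrandom Hilbert--Schmidt operator $M$ defined on $\V$, we have $E\|MJ^{1/2}\widetilde v\|^2\le C\|M\|_\HS^2$. For $j=1,2$, each of the following is $o_p(1)$:
\[
\|\widetilde v\|_{s_1},\qquad\|M_j\|_\HS,\qquad\|M_jJ^{1/2}\widetilde v\|,\qquad\sum_{i=1}^n(p_{ji}\widetilde v)^4,\qquad n\int(p_j\widetilde v)^4\,dP\,.
\]
\end{lemma}

Let $\Xi\sim N(0,J^{-1})$ be independent of the data, and let $E_\Xi$ denote expectation over $\Xi$ alone.

\begin{lemma}\label{lem:exp}
Let $\eps_n\to0$. There are constants $\delta_n\to0$ and random continuous functions $R_n$ and $\Omega_n\ge0$ on $\V_1$, of at most quadratic growth, such that the following hold with probability tending to one.

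(a) If $\|v\|_{s_2}\le\eps_n$, then $|L_n(\theta_0+v)-L_n(\theta_0)-Q_n(v)-R_n(v)|\le\Omega_n(v)^2$.

(b) $R_n$ is continuously differentiable. For $v\in\V_1$ and $w\in\V$, its derivative at $v$ in the direction $w$ is at most $\Omega_n(v)\|w\|_n$ in absolute value, and $|\Omega_n(v+w)-\Omega_n(v)|\le\delta_n\|w\|_n$.

(c) $\Omega_n(\widetilde v)\le\delta_n$ and $E_\Xi\,\Omega_n(\widetilde v+\Xi)\le\delta_n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part 1: Localization.}
On $\Theta$, the functions $\log\ell_\theta$ and $D_\theta$ are uniformly bounded and Lipschitz in $\theta$ for $|\cdot|_\infty$. The set $\Theta$ is compact for $\|\cdot\|_{s_2}$. Hence $n^{-1}\{L_n(\theta)-L_n(\theta_0)\}$ converges uniformly, in probability, to the continuous function
\[
E\log(\ell_\theta/\ell_0)-(ED_\theta-1)^2/2\,.
\]
By (A2), this function is negative except at $\theta_0$. Fix $\eps>0$ and consider the set of $\theta\in\Theta$ with $\|\theta-\theta_0\|_{s_2}>\eps$. The supremum of $F_n(\theta)-F_n(\theta_0)$ over this set tends to $-\infty$ in probability. Its $\Pi_n$-measure tends to zero, because $\Pi_0$ charges every neighborhood of $\theta_0$ in $\V_1$.

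Choose $\eps_n\to0$ so slowly that both statements hold with $\eps=\eps_n$, and that $a_n+\|\widetilde v\|_{s_1}=o_p(\eps_n)$. Let $\Theta_n=\{\theta\in\Theta:\|\theta-\theta_0\|_{s_2}\le\eps_n\}$. For each fixed $k$, with probability tending to one, $\Theta_n$ contains $\widehat\theta$ and all $\widetilde\theta+w$ with $\|w\|_n\le k$.

\textbf{Part 2: Quadratic expansion.}
By Lemma~\ref{lem:exp}(b) and~(c), $\Omega_n(\widetilde v+w)\le\delta_n(1+\|w\|_n)$ and $|R_n(\widetilde v+w)-R_n(\widetilde v)|\le\delta_n(1+\|w\|_n)\|w\|_n$. Together with Lemma~\ref{lem:exp}(a) and~\eqref{eq:square}, this gives
\[
F_n(\widetilde\theta+w)-F_n(\widetilde\theta)=-\tfrac12\|w\|_n^2+o_p(1)(1+\|w\|_n^2)\,,
\]
uniformly over $\widetilde\theta+w\in\Theta_n\cap\V$. Since $F_n(\widehat\theta)\ge F_n(\widetilde\theta)$, it follows that
\begin{equation}\label{eq:lan}
\|\widehat\theta-\widetilde\theta\|_n=o_p(1)\,,\qquad
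2\{F_n(\widehat\theta)-F_n(\widetilde\theta+w)\}=\|w\|_n^2+o_p(1)\,,
\end{equation}
the latter uniformly over bounded $\|w\|_n$. By Part~1, it also follows that any $\theta\in\Theta$ with $F_n(\widehat\theta)-F_n(\theta)=O_p(1)$ satisfies $\|\theta-\widetilde\theta\|_n=O_p(1)$.

\textbf{Part 3: Efficiency.}
Let $lv=E(\varphi\,Av)$, with $\varphi$ in the closed range of $A$. Since $E\varphi=0$, we have $l=\bar A^*\varphi$. Since $A(0,g_0)=0$ and $p_0(0,g_0)=1$, the range of $A$ is contained in that of $\bar A$. Put $v_n^*=nJ^{-1}l$. By the spectral theorem,
\[
\bar Av_n^*=n\bar A\bar A^*(n\bar A\bar A^*+\lambda\,\mathrm{Id})^{-1}\varphi\ \longrightarrow\ \varphi\quad\text{in }L_2(P)\,.
\]
Taking expectations gives $p_0v_n^*\to0$, so $p_3v_n^*\to\varphi$ as well. Also $n\|J^{-1/2}l\|^2=E(\varphi\,\bar Av_n^*)\to E\varphi^2$. Now $l\widetilde v=\ep p_3v_n^*-\lambda\langle J^{-1/2}l,J^{-1/2}\theta_0\rangle$. Lemma~\ref{lem:op}(b) and~\eqref{eq:lan} therefore give
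\begin{equation}\label{eq:lin}
l(\widehat\theta-\theta_0)=l\widetilde v+o_p(n^{-1/2})=\ep\varphi+o_p(n^{-1/2})\,.
\end{equation}

We have $b=E(I_\eff^{-1}S_\eff\,Av)$, so \eqref{eq:lin} proves the expansion in~(i). The same argument shows that the leading $q\times q$ block $V_n$ of $J^{-1}$ satisfies $nV_n\to I_\eff^{-1}$. The minimum of $\|w\|_n^2$ over $w$ with first component $\beta_0-\widetilde\beta$ is $(\widetilde\beta-\beta_0)^TV_n^{-1}(\widetilde\beta-\beta_0)$, which converges in law to $\chi_q^2$. Part~2 completes the proof of~(i).

\textbf{Part 4: Prediction.}
Write $\psi_0=\psi(\theta_0)$. The difference $\psi(\theta)-\psi_0$ has numerator $\int e^{\beta^TT_*}g\,d(\mu_1-\psi_0\mu_2)$, which is linear in $g$ and vanishes at $\theta_0$. Hence, for small $|v|_\infty$,
\begin{equation}\label{eq:psi}
|\psi(\theta_0+v)-\psi_0-\dot\psi v|\le C|v|_\infty(|\dot\psi v|+|b|)\,.
\end{equation}
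The functional $\dot\psi$ is nonzero and bounded for $|\cdot|_\infty$, so $C^{-1}n^{-1/2}\le\sigma_n\le Ca_n$. The supremum defining $\sigma_n$ is attained at $v_n^\circ=J^{-1}\dot\psi/\sigma_n$. Put
\[
\Delta_n=\dot\psi\widetilde v/\sigma_n=\sum_{i=1}^np_{3i}v_n^\circ-\lambda\langle\theta_0,v_n^\circ\rangle\,.
\]
The last term tends to zero by Lemma~\ref{lem:op}(b). Since $\psi$ does not depend on the scale of $g$,
\[
0=\langle Jv_n^\circ,(0,g_0)\rangle=np_0v_n^\circ+\lambda\langle v_n^\circ,(0,g_0)\rangle\,,
\]
and so $p_0v_n^\circ=O(1/n)$. Therefore $\Delta_n=\sum_iAv_n^\circ(O_i)+o_p(1)$. The summands are independent, centered and bounded by $Ca_n$, and their total variance is at most $\|v_n^\circ\|_n^2=1$. By Lindeberg's theorem, every limit law of $\Delta_n$ is centered normal with variance at most one.

By \eqref{eq:psi}, Lemma~\ref{lem:op}(a) and $\widetilde\beta-\beta_0=O_p(n^{-1/2})$,
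\begin{equation}\label{eq:pred}
\{\psi(\widetilde\theta+w)-\psi_0\}/\sigma_n=\Delta_n+\dot\psi w/\sigma_n+o_p(1)\,,
\end{equation}
uniformly over bounded $\|w\|_n$. In particular, $\{\psi(\widehat\theta)-\psi_0\}/\sigma_n=\Delta_n+o_p(1)$. Fix a small $\eps>0$. By Part~2 and~\eqref{eq:pred}, with probability tending to one, $\mathcal C_n$ lies in the interval $\psi(\widehat\theta)\pm(z_\alpha+\eps)\sigma_n$. It also contains the interval $\psi(\widehat\theta)\pm(z_\alpha-\eps)\sigma_n$, by the intermediate value theorem along $w=xv_n^\circ$, $|x|\le z_\alpha-\eps/2$. This proves~(ii). Part~3 with $l=\dot\psi$ then gives~(iv).

\textbf{Part 5: Optimality.}
Let $v_n=(b_n,h_n)$ satisfy $\|v_n\|_n=O(1)$, and put $\theta_n=\theta_0+v_n$. Then $\theta_n\to\theta_0$ in $\V_1$, and \eqref{eq:exact} gives $|\ell_{\theta_n}/\ell_0-1|\le C(|Av_n|+|b_n|)$. The likelihood ratio of the sample thus has second moment at most $(1+C/n)^n$. Hence events whose probability tends to zero under $\theta_0$ have the same property under $\theta_n$. By~\eqref{eq:psi}, $\psi(\theta_n)-\psi_0=O(\sigma_n)$, which gives the first assertion of~(iii). For the second, take $v_n=v_n^\circ$, so that $\psi(\theta_n)-\psi_0=\{1+o(1)\}\sigma_n$. An estimator equal to $\psi_0+o_p(\sigma_n)$ under $\theta_0$ equals $\psi_0+o_p(\sigma_n)$ under $\theta_n$ too, and its error there is not $o_p(\sigma_n)$.

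\textbf{Part 6: The posterior.}
By~\eqref{eq:square}, the probability measure proportional to $\exp\{Q_n(\theta-\theta_0)\}\Pi_0(d\theta)$ is $\widetilde\Pi_n=N(\widetilde\theta,J^{-1})$. Since $E_\Xi\|\Xi\|_{s_1}^2=a_n^2$, Part~1 shows that both $\Pi_n(\Theta_n)$ and $\widetilde\Pi_n(\Theta_n)$ tend to one in probability. We work on the event in Lemma~\ref{lem:exp}.

Two dimension-free inequalities hold for functions of a standard Gaussian vector. If $f$ is $\delta$-Lipschitz, then $\pr(f>Ef+x)\le\exp\{-x^2/(2\delta^2)\}$ (Ledoux, 2001). If $f$ is continuously differentiable and integrable, then $E\exp(f-Ef)\le E\exp(2|\nabla f|^2)$ (Pisier, 1986, Theorem~2.2). Apply them to the partial sums of the series for $\Xi$, using Lemma~\ref{lem:exp}(b) and~(c), and pass to the limit by Fatou's lemma. For every fixed real $k$ we obtain
\[
E_\Xi\exp\{|k|\,\Omega_n(\widetilde v+\Xi)^2\}\le1+o(1)\,,\qquad
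E_\Xi\exp[k\{R_n(\widetilde v+\Xi)-\bar R_n\}]\le1+o(1)\,,
\]
where $\bar R_n=E_\Xi R_n(\widetilde v+\Xi)$.

Let $\Lambda_n(\theta)=L_n(\theta)-L_n(\theta_0)-Q_n(\theta-\theta_0)-\bar R_n$ on $\Theta_n$, and let $\Lambda_n(\theta)=R_n(\theta-\theta_0)-\bar R_n$ elsewhere. Lemma~\ref{lem:exp}(a) and the Cauchy--Schwarz inequality give $\int\exp(k\Lambda_n)\,d\widetilde\Pi_n\le1+o(1)$. The cases $k=\pm1$ show that $\int\Lambda_n^2\,d\widetilde\Pi_n\to0$, and the case $k=2$ gives uniform integrability. Hence $\int|\exp(\Lambda_n)-1|\,d\widetilde\Pi_n\to0$. On $\Theta_n$, the density $d\Pi_n/d\widetilde\Pi_n$ is proportional to $\exp(\Lambda_n)$, so $\Pi_n-\widetilde\Pi_n\to0$ in total variation. Finally, the total variation distance between $\widetilde\Pi_n$ and $N(\widehat\theta,J^{-1})$ is at most $\|\widehat\theta-\widetilde\theta\|_n$, which is $o_p(1)$ by~\eqref{eq:lan}.
\end{proof}

\section{Incomplete and Sampling-Biased Data}\label{sec:examples}

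We now apply Theorems~\ref{thm:window} and~\ref{thm:main} to model~\eqref{eq:plr}. Throughout, (A1) holds, and $X$ and $Y$ are bounded with nonsingular covariances. From one example to the next, the only changes to the estimator are in the known quantities $\CU$, $\omega$ and $K$.

\paragraph{Censoring, truncation and missing values.}
Let $\Delta$ indicate that $U$ is observed exactly. Suppose that $\pi(z,u)=\omega(z,u)\pr(\Delta=1\mid z,u)$ is bounded away from zero for all $z$ and all $u$ in some set $\CU_0$ on which $V$ has nonsingular covariance. Then $\chi=1_{\CU_0}$ is a window, with
\[
r=\Delta\,1_{\CU_0}(U)e^{-\beta_0^TXY}(1,V)/\pi(Z,U)\,.
\]
Condition~\eqref{eq:complete} holds if $E\pi(Z,u)>0$ for $\nu$-almost every $u$, or under the last assertion of Theorem~\ref{thm:window}. This covers covariate-dependent right, left and double censoring, truncation intervals with a common subinterval, known biased sampling, and covariates missing at random in any pattern. The censoring and missingness probabilities may be arbitrary measurable functions. Without selection, and with $\beta_0^TX$ of infinite support, follow-up may end long before the largest possible response.

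\paragraph{Measurement error.}
Let $U=V$, let $\omega$ be constant, and suppose that only $V+\epsilon$ is recorded. The error $\epsilon$ is independent of the full data, with a known density and a finite moment generating function. Write $\beta_0^TXY=k^TV$, where $k$ is a function of $Z$, and put $r_0=\exp\{-k^T(V+\epsilon)\}/E\{\exp(-k^T\epsilon)\mid Z\}$. Then $r=(r_0,-\partial r_0/\partial k)$ satisfies~\eqref{eq:window} with a constant $\chi$. If $p_1(0,h)=0$, the convolution of the error density with $e^{k^Tu}h(u)\,d\nu(u)$ vanishes. The Fourier transform of this compactly supported measure is then entire and zero near the origin, so \eqref{eq:complete} holds. For binary $Y$, we obtain an efficient estimator of the slopes in logistic regression with non-normal covariate error. The estimator of Tsiatis and Ma (2004) is efficient when a working covariate distribution is correct.

\paragraph{Outcome-dependent nonresponse and dependent censoring.}
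Let $Y\in[0,1]$ and let $\beta_0^TX$ have infinite support. Suppose that the response indicator $R$ depends on $Y$ in an unknown way, and is independent of $X$ given $Y$, as in Tang et al.\ (2003). Then $U=(Y,R)$ follows~\eqref{eq:model} with baseline $g(y)\pr(R=j\mid Y=y)$, $j=0,1$, and (A1) refers to this baseline. The observation $(X,R,RY)$ is a known function of $(X,U)$, so the mechanism is ignorable in our sense. The first example supplies a window on $\{R=1\}$. If $p_1(0,h)=0$, then $h(\cdot,1)=0$, and the Laplace transform of $h(\cdot,0)$ vanishes on the support of $\beta_0^TX$. Thus \eqref{eq:complete} holds.

A censoring time $Y^c\ge0$ that depends on $Y$, and is independent of $X$ given $Y$, is handled in the same way. Take $U=Y$ if $Y\le Y^c$ and $U=(Y,Y^c)$ otherwise, so that $\CU$ consists of an interval and a triangle. The Laplace transform argument now applies at almost every value of $Y^c$.

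\paragraph{Interval censoring.}
Let $U=Y\in[0,1]$, $Z=X$ and $\omega\equiv1$. A subject is inspected at times $0<\tau_1<\dots<\tau_m<1$. The number and the times of the inspections are random and independent of $(X,Y)$, and the gaps between successive inspections are bounded below by a positive constant. We observe $X$, the times, and the interval that contains $Y$. Let $\mu$ be the expected counting measure of the inspection times, and let $f$ be the density of its absolutely continuous part.

\begin{thm}\label{thm:interval}
Suppose that $\beta_0^TX$ has infinite support. If $1/f$ is integrable on some nondegenerate subinterval of $(0,1)$, then all conclusions of Theorem~\ref{thm:main} hold. Otherwise $\beta_0^TI_\eff\beta_0=0$, and no regular estimator of $\beta$ exists.
\end{thm}

See the Appendix for the proof. Thus $\widehat\beta$ is efficient whenever any regular estimator exists. A fixed schedule of visits, however fine, leaves no information about the magnitude of $\beta$. The criterion has the same form as Kolmogorov's condition for a stationary sequence to be minimal.

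\paragraph{The mean beyond the end of follow-up.}
Again let $U=Y\in[0,1]$, $Z=X$ and $\omega\equiv1$, now with a general mechanism. We say that follow-up is \emph{limited} if, for some $\tau<1$, the law of $O$ given $X$ and $Y=y$ is the same for all $y>\tau$. Weighting the complete cases cannot then recover $EY$. Consider instead
\[
\widehat m=\frac1n\sum_{i=1}^nE_{\widehat\theta}(Y\mid X=X_i)\,.
\]

\begin{thm}\label{thm:mean}
Assume (A1)--(A4). If $\beta_0^TX$ has a density $f_0$ that is absolutely continuous on $\R$, with $\int(f_0')^2/f_0<\infty$, then $\widehat m$ is an asymptotically linear and efficient estimator of $EY$. If follow-up is limited and $\beta_0^TX$ has no such density, then no regular estimator of $EY$ exists.
\end{thm}

For example, suppose that the covariates are independent and uniform, and that all subjects are censored at a fixed $\tau\in(0,1)$, however small. If $k\ge1$ coefficients are nonzero, $f_0$ behaves like $x^{k-1}$ at distance $x$ from the ends of its support. The unrestricted mean is therefore regularly estimable if and only if $k\ge3$. This extrapolation relies on~\eqref{eq:plr} holding beyond $\tau$. The proof, in the Appendix, writes $EY$ as an average derivative, a type of functional whose efficiency theory is due to Newey and Stoker (1993).

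\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Write $b^TXY=k_b^TV$, where $k_b=b^TX$ if $V=Y$ and $k_b=bY$ if $V=X$. Then $k_b$ is a function of $Z$ with total variance at least $|b|^2/C$. Let $c=\int\chi g_0\,d\nu$, and let $E_\chi$ denote integration over $u$ with respect to $c^{-1}\chi g_0\,d\nu$, with $Z$ fixed. By~\eqref{eq:window},
\[
E(r\,Av\mid Z)=E\{r(\xi_v-p_2v)\mid Z\}=\frac c{D_0(Z)}E_\chi\{(1,V)(\xi_v-p_2v)\}\,.
\]
By the conditional Cauchy--Schwarz inequality, both components of $E_\chi\{(1,V)(\xi_v-p_2v)\}$ have $L_2(P)$ norm at most $C\|Av\|_P$. Subtracting $E_\chi V$ times the first component from the second gives the same bound for
\[
\cov_\chi(V,\xi_v)=\cov_\chi(V)\,k_b+\cov_\chi(V,h/g_0)\,.
\]
The last term does not depend on $Z$. Hence $|b|\le C\|Av\|_P$, which is (A3). When $b=0$, the first component is a constant minus $p_2v$. Hence $\var(p_2v)\le C\|Av\|_P^2=C\{\var(p_1v)-\var(p_2v)\}$, which is (A4) with $\rho=C/(1+C)$.

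Now suppose that $\ell_\theta=\ell_0$ almost surely. Equating the conditional means of $r$ given $Z$ under $\theta$ and $\theta_0$ yields
\[
\frac1{D_\theta(Z)}\int(1,V)\exp(k_{\beta-\beta_0}^TV)\chi g\,d\nu=\frac c{D_0(Z)}(1,E_\chi V)\,.
\]
Taking the ratio of the components, the mean of $V$ in the exponential family with carrier $\chi g\,d\nu$ and natural parameter $k_{\beta-\beta_0}$ is almost surely constant. The mean determines the natural parameter, so $k_{\beta-\beta_0}$ is constant and $\beta=\beta_0$. The first component then shows that $D_\theta/D_0$ is constant. After rescaling $g$ we have $D_\theta=D_0$ and $N_\theta=N_0$, that is, $p_1(0,g-g_0)=0$. Thus \eqref{eq:complete} gives (A2).

For the last assertion, $p_1(0,h)=0$ implies $p_2(0,h)=0$. The entire function $t\mapsto\int e^{ty}h(y)\,d\nu(y)$ then vanishes on a bounded infinite set, and so $h=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:op}]
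(a) By (A3), $|b|\le C\|Av\|_P$, and hence $\|A(0,h)\|_P\le C\|Av\|_P$. By (A4), $(1-\rho)\var\{p_1(0,h)\}\le\|A(0,h)\|_P^2$. Therefore $\var(p_2v)\le\var(p_1v)\le C\|Av\|_P^2$. Since $ED_0=1$, the common mean of $p_1v$ and $p_2v$ is $p_0v-\cov(D_0,p_2v)$. The inequalities follow, because $\|\bar Av\|_P^2=\|Av\|_P^2+(p_0v)^2$.

If $\bar Av=0$, then $b=0$ and $p_1v=p_2v=0$. By~\eqref{eq:exact}, $\theta_0+xv$ has the same likelihood as $\theta_0$ for small $x$. By (A2), $h$ is a multiple of $g_0$, and $p_1v=0$ forces $h=0$.

(b) Since $\bar A$ is injective, the spectral theorem gives $J^{-1/2}x\to0$ for every $x\in\V$. Also $\|J^{-1/2}\|\le\lambda^{-1/2}$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the singular values of $\iota$, and take $(e_k)$ to be the corresponding basis of $\V$. Then $a_n^2=\sum_k\kappa_k^2\|J^{-1/2}e_k\|^2\to0$ by dominated convergence.

(c) The first two bounds follow from (b) and (a), respectively. For the third, let $\mathbb E_k$ be the span of $e_1,\dots,e_k$. Since $|p_jv|\le C\|v\|_{s_1}$, the distance from $p_j$ to $\mathbb E_k$ is at most $C\kappa_{k+1}$. The distance from $\pi_j$ to the $k$-dimensional space $J^{-1/2}\mathbb E_k$ is therefore at most $C_1\kappa_{k+1}$, for a constant $C_1$. By the second bound in~(c), the projection of $\pi_j$ on this space has mean squared norm at most $Ck/n$. For $x>0$, choose $k=k(x)=\#\{l:C_1^2\kappa_l^2>x\}$. Pythagoras' theorem gives
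\[
nE(\|\pi_j\|^2-x)_+\le Ck(x)\,.
\]
Since $\|\pi_j\|^2\le Ca_n^2$,
\[
nE\|\pi_j\|^4=2\int_0^{Ca_n^2}nE(\|\pi_j\|^2-x)_+\,dx\le C\int_0^{Ca_n^2}k(x)\,dx\,.
\]
This tends to zero, because $\int_0^\infty k(x)\,dx=C_1^2\sum_l\kappa_l^2<\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Put $b_n=n\max_jE\|\pi_j\|^4$, which tends to zero. Write $J^{1/2}\widetilde v=\zeta+\zeta_0$, where $\zeta=\sum_i\pi_{3i}$ and $\zeta_0=-\lambda J^{-1/2}\theta_0\to0$. By Lemma~\ref{lem:op}(c), $\zeta$ is centered with covariance operator at most $C\,\mathrm{Id}$. This proves the first assertion, and $M=\iota J^{-1/2}$ gives $\|\widetilde v\|_{s_1}=o_p(1)$.

Let $M_{ji}$ be the $i$th summand of $M_j$. Then $E\|M_j\|_\HS^2=nE\|M_{j1}\|_\HS^2\le b_n$, and in particular $M_j\zeta_0=o_p(1)$. Next, $M_j\zeta=\sum_{i,k}M_{ji}\pi_{3k}$. Both factors are centered, so terms with $i\ne k$ that belong to different unordered pairs are orthogonal. The sum over $i\ne k$ thus has mean squared norm at most
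\[
2n^2E\|M_{j1}\pi_{32}\|^2\le CnE\|M_{j1}\|_\HS^2\le Cb_n\,.
\]
The sum over $i=k$ has total variance at most $Ca_n^2b_n$, and its mean is $nE(\pi_j\langle\pi_j,\pi_3\rangle)$. The inner product of this mean with a unit vector $x$ is at most
\[
\{nE\langle\pi_j,x\rangle^2\}^{1/2}\{nE(\|\pi_j\|^2\|\pi_3\|^2)\}^{1/2}\le Cb_n^{1/2}\,.
\]
Hence $\|M_jJ^{1/2}\widetilde v\|=o_p(1)$.

For fixed $x$, the formula for the fourth moment of an independent sum gives $E\langle x,\zeta\rangle^4\le(C+b_n)\|x\|^4$, and the same holds with one summand omitted. Condition on $O_i$ and take $x=\pi_{ji}$. Since $\|\pi_{3i}\|+\|\zeta_0\|\le C$, we get $E(p_{ji}\widetilde v)^4=E\langle\pi_{ji},\zeta+\zeta_0\rangle^4\le CE\|\pi_j\|^4\le Cb_n/n$. The same bound holds when $\pi_{ji}$ is replaced by a copy independent of the sample. This proves the last two assertions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
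Let $\mathcal N_n=\{v\in\V_1:\|v\|_{s_2}\le\eps_n\}$. On this set, $|p_jv|$ and $|\gamma_j(v)|$ are at most $\eps_n'=C\eps_n$, for $j=1,2$. Let $\phi(x)=\log(1+x)-x+x^2/2$ for $|x|\le\eps_n'$, and continue $\phi$ along its tangent lines outside this interval. For large $n$, $|\phi'(x)|\le2\min(|x|,\eps_n')^2$. Define
\begin{align*}
R_n(v)&=\sum_{i=1}^n\{\phi(p_{1i}v)-\phi(p_{2i}v)\}-\frac n2(\ep-P)\{(p_1v)^2-(p_2v)^2\}\,,\\
W_n(v)&=\Big\{\sum_{i=1}^n\sum_{j=1}^2\min(|p_{ji}v|,\eps_n')^4\Big\}^{1/2}\,.
\end{align*}
Since $\|p_1v\|_P^2-\|p_2v\|_P^2=\|Av\|_P^2$, we have on $\mathcal N_n$ the identity
\begin{equation}\label{eq:first}
n\ep\{\log(1+p_1v)-\log(1+p_2v)\}=n\ep Av-\frac n2\|Av\|_P^2+R_n(v)\,.
\end{equation}

To control the terms $\gamma_j$ in~\eqref{eq:exact}, let $\Gamma_jv\in(H^{s_2})^q$ represent the map $h'\mapsto E\{T(h'/g_0)p_jv\}$. Put $\Gamma v=(b,p_0v,\Gamma_1v,\Gamma_2v)$. If $(f_k)$ is an orthonormal basis of $H^{s_2}$, then $\sum_kf_k(u)^2\le C$, because point evaluations are uniformly bounded on $H^{s_2}$. By Lemma~\ref{lem:op}(a),
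\begin{equation}\label{eq:gamma}
n\|\Gamma J^{-1/2}\|_\HS^2\le C+C\sum_kEf_k(U)^2\le C\,.
\end{equation}

All order symbols in the next two paragraphs are uniform over $\mathcal N_n$. The functions $\gamma_j(v)(1-p_jv)$ and $D_{\theta_0+v}-D_0$ vanish at $v=0$ and are Lipschitz in $v$ for $|\cdot|_\infty$. Since $s_2>d/2$, their bracketing entropy integrals over $\mathcal N_n$ tend to zero. Applying $n^{1/2}(\ep-P)$ to them therefore gives $o_p(1)$ (van der Vaart, 1998, Corollary~19.35). By Taylor's theorem,
\[
\log(1+p_jv+b^T\gamma_j)-\log(1+p_jv)=b^T\gamma_j(1-p_jv)+O(\eps_n)\{|b|(p_jv)^2+|b|^2\}\,.
\]
Sum over the sample and subtract the case $j=2$ from the case $j=1$. The terms $nb^TE\gamma_1$ and $nb^TE\gamma_2$ cancel. Since $\gamma_j$ is a conditional expectation of $Th/g_0+O(|b|)$, we have $|E(\gamma_jp_jv)|\le C\eps_n(\|\Gamma_jv\|+|b|)$. Also $|b|\sum_i(p_{ji}v)^2\le n^{1/2}|b|W_n(v)$. Hence $n\ep\log(\ell_{\theta_0+v}/\ell_0)$ differs from~\eqref{eq:first} by at most
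\begin{equation}\label{eq:rem}
o_p(1)\{1+n\|\Gamma v\|^2+W_n(v)^2\}\,.
\end{equation}

For the scale term, put $\bar D_n=n^{1/2}(\ep D_0-1)=O_p(1)$. By~\eqref{eq:exact},
\[
n^{1/2}(\ep D_{\theta_0+v}-1)=\bar D_n+n^{1/2}p_0v+o_p(1)(1+n^{1/2}|b|)\,.
\]
Its contribution to $L_n(\theta_0+v)-L_n(\theta_0)$ is therefore $-n^{1/2}\bar D_np_0v-n(p_0v)^2/2$, with an error of the form~\eqref{eq:rem}. Adding this to~\eqref{eq:first} gives $Q_n(v)+R_n(v)$. Thus (a) holds with
\[
\Omega_n(v)=CW_n(v)+\sum_{j=1}^2\|M_jJ^{1/2}v\|+\delta_n'(1+n^{1/2}\|\Gamma v\|)\,,
\]
where $\delta_n'\to0$ slowly enough. Here $M_jJ^{1/2}v$ means $n(\ep-P)(\pi_j\,p_jv)$, which is defined and continuous on all of $\V_1$.

With probability tending to one, $\|M_j\|_\HS\le1$, and then $\sum_i(p_{ji}w)^2\le C\|w\|_n^2$ for all $w\in\V$. The derivative bound in~(b) follows from the bound on $\phi'$ and the Cauchy--Schwarz inequality, if $C$ in $\Omega_n$ is large enough. The function $x\mapsto\min(|x|,\eps_n')^2$ is $2\eps_n'$-Lipschitz, so $W_n$ is $C\eps_n'$-Lipschitz for $\|\cdot\|_n$. By Lemma~\ref{lem:mom} and~\eqref{eq:gamma}, the other terms of $\Omega_n$ also have Lipschitz constants $o_p(1)$. This proves~(b).

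Lemma~\ref{lem:mom} and~\eqref{eq:gamma} give $\Omega_n(\widetilde v)=o_p(1)$. Given the data, $p_{ji}\Xi$ is centered normal with variance $\|\pi_{ji}\|^2$, so
\[
E_\Xi W_n(\widetilde v+\Xi)^2\le8\sum_{i,j}(p_{ji}\widetilde v)^4+24\sum_{i,j}\|\pi_{ji}\|^4=o_p(1)\,.
\]
Finally, $E_\Xi\|M_jJ^{1/2}\Xi\|^2=\|M_j\|_\HS^2$ and $nE_\Xi\|\Gamma\Xi\|^2\le C$. This proves~(c), for a sequence $\delta_n$ that tends to zero slowly enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
Write $t=\beta_0^TX$, and note that $m$ is bounded. Suppose first that $1/f$ is integrable on an open interval $\mathcal I$. Take a smooth nonzero $\chi\ge0$ with compact support in $\mathcal I$, and put $\Psi(y)=\chi(y)e^{-ty}(1,y)$. Let $\mathcal I'$ be $\mathcal I$ with a Lebesgue null set removed, chosen so that $f>0$ on $\mathcal I'$ and the singular part of $\mu$ does not charge $\mathcal I'$. Define
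\[
r=-\sum_{j=1}^m1\{Y\le\tau_j,\ \tau_j\in\mathcal I'\}\,\Psi'(\tau_j)/f(\tau_j)\,.
\]
Then $E(r\mid X,Y=y)=-\int_y^1\Psi'=\Psi(y)$ and $E(|r|^2\mid X)\le C\int_{\mathcal I}1/f$. Thus $\chi$ is a window, and Theorem~\ref{thm:window} applies.

Suppose now that $1/f$ is integrable on no interval. We claim that every open interval supports smooth functions $H\ge0$ with $\int H\,dy=1$ and $\int H^2d\mu$ arbitrarily small. Otherwise, by uniform approximation of $|H|$, we would have $|\int H\,dy|\le C(\int H^2d\mu)^{1/2}$ for all continuous $H$ with compact support in the interval. By the Riesz representation theorem, $dy=a\,d\mu$ there for some $a\in L_2(\mu)$. Then $af=1$ almost everywhere, and $\int1/f\le\int a^2d\mu<\infty$, a contradiction.

Divide $[0,1]$ into $k\ge3$ equal cells. By the claim, there is a smooth $H\ge0$ that vanishes on the two outer cells, has the same integral as $yg_0(y)$ over each inner cell, and satisfies $\int H^2d\mu\le k^{-2}$. Take $v=(\beta_0,H')$. Integration by parts gives
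\[
\Phi(c):=\int_0^ce^{ty}\xi_vg_0\,dy=e^{tc}H(c)+t\int_0^ce^{ty}\{yg_0(y)-H(y)\}\,dy\,.
\]
In the last integral, each complete inner cell contributes $O(k^{-2})$, and each of the at most three other cells contributes $O(k^{-1})$. Hence $|\Phi(c)|\le C\{H(c)+k^{-1}\}$. In addition, $|\Phi(c)|\le Cc$ on the first cell and $|\Phi(1)-\Phi(c)|\le C(1-c)$ on the last. Put $\tau_0=0$ and $\tau_{m+1}=1$. Then
\[
\|Av\|_P^2\le\|p_1v\|_P^2\le CE\sum_{j=0}^m\frac{\{\Phi(\tau_{j+1})-\Phi(\tau_j)\}^2}{\tau_{j+1}-\tau_j}\le C\Big(k\int H^2d\mu+\frac1k\Big)\le\frac Ck\,.
\]
In the third inequality we used that, for large $k$, an interval shorter than $1/k$ must be the first or the last, and then contributes at most $C/k$. Letting $k\to\infty$ gives $\beta_0^TI_\eff\beta_0=0$. As $\beta_0\ne0$, the functional $\beta_0^T\beta$ is not differentiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
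Write $t=\beta_0^TX$ and $m(\theta)=E\{E_\theta(Y\mid X)\}$. For continuous $h$, let
\[
u_h(x)=\int e^{xy}h(y)\,dy\Big/\int e^{xy}g_0(y)\,dy\,,
\]
so that $p_2(0,h)=u_h(t)$. The conditional mean of $Y$ is the logarithmic derivative of the Laplace transform of $g$. Hence
\begin{equation}\label{eq:avder}
m(\beta_0,g_0+h)-m(\theta_0)=E[\{\log(1+u_h)\}'(t)]\,,\qquad\dot m(0,h)=Eu_h'(t)\,.
\end{equation}

Suppose that the Fisher information of $f_0$ is finite, and let $S=-(f_0'/f_0)(t)$. Then $ES=0$, and integration by parts turns the expressions in~\eqref{eq:avder} into $E[S\log\{1+u_h(t)\}]$ and $E\{Su_h(t)\}$. By (A3) and (A4),
\[
|\dot mv|\le C|b|+C[\var\{p_2(0,h)\}]^{1/2}\le C\|Av\|_P\,,
\]
so $m$ is differentiable, with efficient influence function $\varphi$, say.

Let $\widehat h=\widehat g-g_0$. Then
\[
u_{\widehat h}(t)=p_2\widetilde v+p_2(\widehat\theta-\widetilde\theta)-(\widehat\beta-\beta_0)^TE(T\mid X)\,.
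\]
By Lemmas~\ref{lem:op} and~\ref{lem:mom}, \eqref{eq:lan} and Theorem~\ref{thm:main}(i), each term has $L_4(P)$ norm $o_p(n^{-1/4})$. By the Cauchy--Schwarz inequality, $m(\beta_0,\widehat g)-m(\theta_0)=\dot m(0,\widehat h)+o_p(n^{-1/2})$. The derivative of $m$ with respect to $\beta$ is continuous in $\theta$, so \eqref{eq:lin} gives $m(\widehat\theta)-m(\theta_0)=\ep\varphi+o_p(n^{-1/2})$. The entropy argument in the proof of Lemma~\ref{lem:exp} also applies to $E_\theta(Y\mid X)-E(Y\mid X)$, and yields
\[
\widehat m-EY=\ep\{E(Y\mid X)-EY+\varphi\}+o_p(n^{-1/2})\,.
\]
The term $E(Y\mid X)-EY$ is the gradient of $EY$ with respect to the law of $X$. The influence function displayed is therefore the efficient one.

Conversely, suppose that follow-up is limited and that a regular estimator exists. Let $v=(0,h)$, with $h$ smooth and supported in $(\tau,1)$. Given $X$ and $\min(Y,\tau)$, the observation is independent of $Y$. Hence $p_1v$ is the conditional expectation given $O$ of $1\{Y>\tau\}u_h(t)/\pr(Y>\tau\mid X)$. Differentiability and~\eqref{eq:avder} now give
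\[
|Eu_h'(t)|\le C\|Av\|_P\le C\|p_1v\|_P\le C\|u_h(t)\|_P\,.
\]
Let $h$ be the $k$th derivative of a smooth approximation to a point mass at $y_0\in(\tau,1)$. Then $u_h(x)$ approximates $(-x)^ke^{xy_0}/\int e^{xy}g_0(y)\,dy$ in the $C^1$ norm on compact intervals. Polynomials are dense in this norm, so $|Eu'(t)|\le C\|u(t)\|_P$ for every continuously differentiable $u$. By Huber (1981, Theorem~4.2), this inequality implies that $t$ has an absolutely continuous density with finite Fisher information.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chan, K.~C.~G. (2013). Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. \emph{Biometrika} 100, 269--276.

Chen, H.~Y. (2007). A semiparametric odds ratio model for measuring association. \emph{Biometrics} 63, 413--421.

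Cheng, G. and Kosorok, M.~R. (2009). The penalized profile sampler. \emph{J. Multivariate Anal.} 100, 345--362.

Donoho, D.~L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.

Edmunds, D.~E. and Triebel, H. (1996). \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press.

Gill, R.~D., van der Laan, M.~J. and Robins, J.~M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. In \emph{Proceedings of the First Seattle Symposium in Biostatistics}, 255--294. Springer.

Goldberg, Y. and Gorfine, M. (2019). Semiparametric analysis of the proportional likelihood ratio model and omnibus estimation procedure. arXiv:1906.00723.

Hirshberg, D.~A., Maleki, A. and Zubizarreta, J. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. \emph{Ann. Statist.} 24, 540--568.

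Huber, P.~J. (1981). \emph{Robust Statistics}. Wiley.

Katsevich, A. (2023). Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound. arXiv preprint.

Knapik, B.~T., van der Vaart, A.~W. and van Zanten, J.~H. (2011). Bayesian inverse problems with Gaussian priors. \emph{Ann. Statist.} 39, 2626--2657.

Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

Luo, X. and Tsai, W.~Y. (2012). A proportional likelihood ratio model. \emph{Biometrika} 99, 211--222.

Monard, F., Nickl, R. and Paternain, G.~P. (2021). Statistical guarantees for Bayesian uncertainty quantification in nonlinear inverse problems with Gaussian process priors. \emph{Ann. Statist.} 49, 3255--3298.

Mou, W., Ding, P., Wainwright, M.~J. and Bartlett, P.~L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

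Murphy, S.~A. and van der Vaart, A.~W. (1997). Semiparametric likelihood ratio inference. \emph{Ann. Statist.} 25, 1471--1509.

Newey, W.~K. and Stoker, T.~M. (1993). Efficiency of weighted average derivative estimators and index models. \emph{Econometrica} 61, 1199--1223.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241. Springer.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.

Robins, J.~M., Rotnitzky, A. and Zhao, L.~P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.

Shen, X. (1997). On methods of sieves and penalization. \emph{Ann. Statist.} 25, 2555--2591.

Silverman, B.~W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. \emph{Ann. Statist.} 10, 795--810.

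Tang, G., Little, R.~J.~A. and Raghunathan, T.~E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. \emph{Biometrika} 90, 747--764.

Tsiatis, A.~A. and Ma, Y. (2004). Locally efficient semiparametric estimators for functional measurement error models. \emph{Biometrika} 91, 835--848.

van der Vaart, A.~W. (1991). On differentiable functionals. \emph{Ann. Statist.} 19, 178--204.

van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Zhu, H. (2014). Likelihood approaches for proportional likelihood ratio model with right-censored data. \emph{Statist. Med.} 33, 2467--2479.

Zou, Y., Hu, H., Kremling, G. and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.

\endgroup
\end{document}
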